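# Exact Gaussian Tails for Leave-One-Out Inference in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for the risk of a trained predictor that are centered at its leave-one-out error. For nearest neighbor rules the usual standard error is wrong, and in high dimension the estimation error need not be asymptotically normal under any deterministic scaling. We show that a standard error computed from leave-two-out fits restores Gaussian behavior, far into the tails and without geometric assumptions.

Suppose that the influences of the training points on any one test loss sum to at most $\kappa$, and that the variance does not degenerate. Then the tail of the studentized error at $x$, divided by the normal tail, tends to one whenever $\kappa^2(1+x)^3=o(\sqrt n)$. For $k$-nearest neighbor ($k$-NN) classification with fixed $k$, and for $k$-NN and kernel regression with any $k$ or bandwidth, this gives the range $x=o(n^{1/6})$ in every separable metric space. That range cannot be enlarged even for an independent test set of size $n$. We also prove an exponential inequality with the exact leading constant in the exponent.

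## 1 Introduction

Let $f(z;Z_{1:n})\in[0,1]$ be the loss at a test point $z$ of a predictor trained on i.i.d. observations $Z_1,\dots,Z_n\sim P$. Its risk and its leave-one-out error are

$$R=\int f(z;Z_{1:n})\,P(dz),\qquad \hat R=\frac1n\sum_{i=1}^n f(Z_i;Z_{-i}).\tag{1}$$

To attach an error bar to $\hat R$, one needs the distribution of $\hat R-R$. To report the best of many predictors, one needs that distribution far into its tails.

For nearest neighbor rules, the study of $\hat R-R$ goes back to Rogers and Wagner (1978), who bounded its second moment independently of the dimension. The exponential inequalities of Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) contain a constant that grows exponentially with the dimension. Central limit theorems for cross-validation (Bayle et al., 2020; Austern and Zhou, 2020; Lei, 2025) require enough stability for the summands in (1) to act as if they were independent. The 1-NN classifier fails this requirement already on the real line.

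High dimension adds a second difficulty. One observation, called a hub, can be the nearest neighbor of almost all the others (Radovanović et al., 2010). Its presence can change the variance of $\hat R-R$ by a constant factor, so that the limit is a mixture of normal laws. We ask whether leave-one-out nevertheless supports calibrated inference with no restriction on the geometry. *We show that it does, with vanishing relative error in the tail probabilities. For fixed $k$, this holds over the same range of confidence levels as for a fresh test set of size $n$.*

The argument has three parts. First, we measure stability by summing, for a fixed test point, the influences of all training points. This sum is at most $k+1$ for a $k$-NN rule in any space. We never bound the number of test points that one training point affects, which is the quantity that depends on dimension.

Second, we prove a finite sample inequality and a Cramér-type moderate deviation theorem for every learner with bounded total influence (Theorems 1 and 2). Hubs prevent a term-by-term bound on the Taylor remainders in Stein's method. We dominate these remainders by Bregman divergences, whose expectations we bound by a quantity that telescopes in the sample size. This gives Gaussian tails on average over a window of sub-sample sizes. A monotonicity argument then removes the averaging.

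Third, we specialize to the $k$-NN classifier. Its variance has the closed form

$$\hat\sigma^2=\hat R(1-\hat R)+M/n,\tag{2}$$

where $M$ counts the ordered pairs of observations such that deleting either one flips the leave-one-out prediction at the other.

**Structure of the paper.** Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 contains the general results and Section 5 treats the $k$-NN classifier. Related work, further examples and all proofs are in the appendices.

## 2 Preliminaries

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$. For a finite index set $I$, write $Z_I=(Z_i)_{i\in I}$ and $R(I)=\int f(z;Z_I)P(dz)$. Let $\bar\Phi$ denote the upper tail of the standard normal law.

### 2.1 Leave-Two-Out Variance Estimation

For distinct $i,j\in I$, put

$$\ell_i(I)=f(Z_i;Z_{I\setminus i}),\qquad a_{ij}(I)=\ell_i(I)-\ell_i(I\setminus j).$$

Thus $a_{ij}$ is the effect of observation $j$ on the held-out loss of observation $i$. Let $\hat R(I)$ be the average of the $\ell_i(I)$, and define

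$$V(I)=\sum_{i}(\ell_i-\hat R)^2+\sum_{i\ne j}a_{ij}a_{ji},\qquad \hat\sigma^2=V([n])/n.\tag{3}$$

The first sum gives the usual sample variance. The second records reciprocal effects only. For a general learner $\hat\sigma^2$ can be small or negative, so we also use $\hat\sigma_\tau=\max(\hat\sigma^2,\tau)^{1/2}$ with a floor $\tau\in(0,1]$.

### 2.2 The $k$-NN Classifier

Here $Z=(X,Y,U)$, where $X$ lies in a separable metric space, $Y\in\{0,1\}$, and $U$ is an independent uniform mark. Training points are ranked by distance to the query, and ties go to the smaller mark. The classifier predicts 1 when more than $k/2$ of the first $k$ labels equal 1. If there are fewer than $k$ points, missing labels count as 0. The loss is the zero-one loss.

### 2.3 Total Influence

**Definition 1.** The influence of observation $j\in I$ at $z$ is

$$\iota_j(z;Z_I)=\max_{A\subseteq I\setminus j,\ |A|\le1}\big|f(z;Z_{I\setminus A})-f(z;Z_{I\setminus(A\cup j)})\big|.$$

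It is the largest effect of deleting $j$ when at most one other observation has already been deleted.

## 3 Assumptions

**Assumption 1.** The loss $f$ is measurable, takes values in $[0,1]$, is defined for training samples of every size, and does not depend on their order.

**Assumption 2.** For some $\kappa\ge1$ and every finite $I$, almost surely, $\sum_{j\in I}\iota_j(z;Z_I)\le\kappa$ for all $z$.

The learner and the law $P$ may depend on $n$. Tuning parameters are held fixed when observations are added or deleted. Assumption 2 allows a single observation to change every prediction. Appendix B verifies it with $\kappa=4$ for nearest neighbor and kernel regression under squared loss.

## 4 Guarantees for learners with bounded total influence

The first result is an empirical Bernstein-type inequality whose exponent has the Gaussian leading term. It is proved in Appendix C.

**Theorem 1 (Finite Sample Tail Bound).** There is an absolute constant $C_0$, and for each $\tau\in(0,1]$ there are $c,C>0$ depending only on $\tau$, such that the following holds. Under Assumptions 1 and 2, for $0\le x\le c\sqrt n/\kappa^2$,

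$$\Pr\big(\sqrt n\,|\hat R-R|>x\hat\sigma_\tau\big)\le C_0\exp\Big(-\frac{x^2}2+\frac{C\kappa^2x^3}{\sqrt n}\Big).$$

The second result identifies the tail probability itself. Through the weight $\chi$, it also shows that the studentized error is asymptotically independent of the variance, which may remain random. It is proved in Appendix D.

**Theorem 2 (Exact Gaussian Tails).** For all $\tau,\varepsilon\in(0,1]$ there is $c=c(\tau,\varepsilon)>0$ with the following property. Let Assumptions 1 and 2 hold, let $x\ge0$, and suppose that $\kappa^2(1+x)^3\le c\sqrt n$. Let $\chi:\mathbb R\to[0,1]$ be $(1/\tau)$-Lipschitz and vanish on $(-\infty,\tau]$. Then, for either sign,

$$\Big|\mathbf E\big[\chi(\hat\sigma^2)\,1\{\pm\sqrt n(\hat R-R)>x\hat\sigma\}\big]-\bar\Phi(x)\,\mathbf E\chi(\hat\sigma^2)\Big|\le\varepsilon\,\bar\Phi(x).$$

With a floor on the variance, validity needs no non-degeneracy condition.

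**Corollary 1.** For all $\tau,\varepsilon\in(0,1]$ there is $c=c(\tau,\varepsilon)>0$ such that, under Assumptions 1 and 2, if $x\ge1$ and $\kappa^2(1+x)^3\le c\sqrt n$, then

$$\Pr\big(\sqrt n\,|\hat R-R|>x\hat\sigma_\tau\big)\le2(1+\varepsilon)\bar\Phi(x).$$

For bounded $\kappa$, the range $x=o(n^{1/6})$ is optimal. If the learner ignores its data, our statistic is the studentized mean of $n$ independent test losses. When these are skewed, the ratio of its tail to $\bar\Phi(x)$ stays away from one for $x\asymp n^{1/6}$ (Wang, 2005).

## 5 Main theorem: dimension-free inference for the $k$-NN classifier

The results of this section are proved in Appendix E.

### 5.1 Gaussian tails for the $k$-NN classifier

**Lemma 1 ($k$-NN Influence and Variance).** The $k$-NN classifier satisfies Assumptions 1 and 2 with $\kappa=k+1$, and its variance estimate (3) equals (2).

**Theorem 3 (Exact Tails for $k$-NN).** For all $r,\varepsilon\in(0,1/2]$ there is $c=c(r,\varepsilon)>0$ with the following property. On every separable metric space, for every distribution with Bayes risk at least $r$, and for all $k,n$ and $x\ge0$ with $k^2(1+x)^3\le c\sqrt n$,

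$$\left|\frac{\Pr\big(\pm\sqrt n(\hat R-R)>x\hat\sigma\big)}{\bar\Phi(x)}-1\right|\le\varepsilon.$$

**Plug-in confidence intervals.** If the Bayes risk is bounded below and $k=o(n^{1/4})$, the interval

$$\hat R\pm\bar\Phi^{-1}(\alpha/2)\sqrt{\frac{\hat R(1-\hat R)}n+\frac M{n^2}}$$

has asymptotic coverage exactly $1-\alpha$. Computing it requires only the $k+1$ nearest neighbors of each observation.

Now consider $N$ rules fixed in advance, with arbitrary metrics or feature subsets and at most $k$ neighbors each. Replacing $\alpha$ by $\alpha/N$ gives simultaneous coverage at least $1-\alpha-o(1)$ whenever $\log(2N)=o(n^{1/3}/k^{4/3})$. In particular, the interval remains valid for a rule selected from the list using the same data.

### 5.2 Limits of the normal approximation

The next result shows why the normalization has to be random.

**Proposition 1 (Hubs).** There are distributions on Euclidean spaces of growing dimension, with Bayes risk $1/2$, for which the 1-NN classifier satisfies

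$$\sqrt n(\hat R-R)\to_d(1-e^{-1})\,\mathsf N(0,1/4)+e^{-1}\,\mathsf N(0,5/12).$$

The usual variance estimate tends to $1/4$ in both components of this mixture. In the second, its nominal 95% interval covers about 87% of the time.

Some restriction on $k$ is also necessary in classification.

**Proposition 2 (Many Neighbors).** Let $k$ be odd with $k/\sqrt n\to1$. There are distributions on $\mathbb R$ with Bayes risk $1/2$ for which $\sqrt n(\hat R-R)/\hat\sigma$ does not converge to $\mathsf N(0,1)$.

We do not determine where, between $k=n^{1/4}$ and $k=n^{1/2}$, the approximation first fails. Our regression results have no restriction on $k$.

## References

- M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv preprint, 2020.
- B. Avelin and L. Viitasaari. Concentration inequalities for leave-one-out cross validation. arXiv:2211.02478, 2022.
- P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.
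- A. Celisse and T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *JMLR*, 2018.
- S. Chatterjee. A new method of normal approximation. *Ann. Probab.*, 2008.
- L. H. Y. Chen, X. Fang and Q.-M. Shao. From Stein identities to moderate deviations. *Ann. Probab.*, 2013.
- L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory*, 1979.
- W. Esty. A normal limit law for a nonparametric estimator of the coverage of a random sample. *Ann. Statist.*, 1983.
- V. Feldman, S. Kale, V. Raman, K. Talwar and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.
- G. Last, I. Molchanov and M. Schulte. Normal approximation of Kabanov–Skorohod integrals on Poisson spaces. *J. Theoret. Probab.*, 2024.
- J. Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.
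- A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.
- I. Nourdin, D. Nualart and G. Peccati. Quantitative stable limit theorems on the Wiener space. *Ann. Probab.*, 2016.
- M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.
- W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 1978.
- Q. Wang. Limit theorems for self-normalized large deviation. *Electron. J. Probab.*, 2005.

## A Related work

Celisse and Mary-Huard (2018) bound deviations of size $t$ in the $k$-NN leave-one-out error by $\exp(-cnt^2/(k\gamma_d)^2)$, where $\gamma_d$ is exponential in the dimension. Avelin and Viitasaari (2022) obtain concentration under regularity conditions on the data law and the learner. Feldman et al. (2026) use second-moment stability bounds to estimate probabilities of data-dependent events. Maurer (2022) gives a dimension-free variance bound for the Good–Turing estimator in metric spaces, with a proof due to Chatterjee, and leaves exponential bounds open. These results do not identify a limiting distribution.

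Chatterjee (2008) proves normal approximation for nearest neighbor statistics, with deterministic normalization and dimension-dependent constants. Proposition 1 shows that such a conclusion cannot hold uniformly over dimensions in our problem.

Several ingredients of our proof have precedents. Formula (3) is a sample version of the isometry for Skorokhod integrals, and for the discrete missing mass it reduces to the variance estimate of Esty (1983). Integration by parts has been used to prove normal limits for such integrals on Poisson space (Last et al., 2024) and mixed normal limits on Wiener space (Nourdin et al., 2016). Controlling the error in a Stein identity through exponential moments follows Chen et al. (2013), whose general theorem assumes bounded perturbations. Here the perturbation caused by a hub can be as large as the statistic itself. Lemmas 6 and 8 are the steps that deal with this.

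## B Examples of learners with bounded total influence

In the first two examples $Y\in[0,1]$, and the loss takes values in $[0,1]$ and is $2$-Lipschitz in the prediction. This includes squared and absolute loss.

**Example 1 (Weighted nearest neighbors).** Predict $\sum_s w_sY_{(s)}$, where $w_1\ge w_2\ge\dots\ge0$, $\sum_sw_s\le1$, and missing responses count as zero. This covers $k$-NN regression for every $k$. Deleting the point of rank $s$ changes the prediction by

$$\Big|w_sY_{(s)}-\sum_{t>s}(w_{t-1}-w_t)Y_{(t)}\Big|\le w_s.$$

A prior deletion lowers its rank by at most one. The influences on the prediction therefore sum to at most $w_1+\sum_sw_s\le2$, and $\kappa=4$.

**Example 2 (Kernel regression).** Predict $\sum_jK_jY_j/\sum_jK_j$, where $K_j=K(x,X_j)\ge0$ and $0/0=0$. Deleting $j$ changes the prediction by at most its normalized weight. The heaviest point has influence at most one on the prediction. Any other point has influence at most $K_j/(\sum_iK_i-\max_iK_i)$, and these ratios sum to at most one. Again $\kappa=4$.

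**Example 3 (Missing mass).** Let $f(z;Z_I)$ indicate that no observation lies within a given distance of $z$. Then $\hat R$ is the estimator of Maurer (2022). An observation has nonzero influence only if it lies in that ball and the ball contains at most two observations. Hence $\kappa=2$.

## C Proof of Theorem 1

Fix $n$ and $\tau$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $\tau$. Throughout, $L\ge2$ is a parameter with $\kappa^2L\le c\sqrt n$ for a small enough $c$.

### C.1 Deletion identities

We consider index sets of size $m=|I|\le2n$. For a statistic $F=F(I)$, write $F^i=F(I\setminus i)$ and $\nabla_iF=F-F^i$. Let $\mathbf E_m$ denote expectation when $I=[m]$, so that $\mathbf E_mF^i=\mathbf E_{m-1}F$. Define

$$g_i=\ell_i-R^i,\qquad S=\sum_{i\in I}g_i,\qquad \sigma=\max(V,\tau n)^{1/2},\qquad T=S/\sigma,$$

with $S=V=0$ for the empty set. All of these variables are bounded for fixed $n$.

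Call a family $(u_j)_{j\in I}$ *centered* if $\mathbf E[u_j\mid Z_{I\setminus j}]=0$ for every $j$. The family $(g_j)$ is centered and $|g_j|\le1$. For a centered family and any bounded statistic $F$,

$$\mathbf E\Big[F\sum_ju_j\Big]=\sum_j\mathbf E[u_j\nabla_jF].\tag{4}$$

**Lemma 2.** Almost surely:

1. $|S-m(\hat R-R)|\le\kappa$.
2. $\sum_i|\nabla_iV|\le9\kappa^2m$.
3. There are centered families with $|u_j|,|v_j|\le3\kappa$, and a variable $V^\circ$ with $|V^\circ-V|\le6\kappa^2+|S|$, such that

$$\sum_i\nabla_iS=\sum_ju_j,\qquad\sum_ig_i\nabla_iS=V^\circ+\sum_jv_j.$$

*Proof.* Let $r_j=\int\iota_j(z;Z_I)P(dz)$. Then $\sum_jr_j\le\kappa$, and both $|\nabla_jR|$ and $|\nabla_jR^i|$ are at most $r_j$. Part 1 follows.

For part 2, the first sum in (3) equals $\min_{t\in[0,1]}\sum_j(\ell_j-t)^2$. Deleting $i$ changes it by at most $1+2\sum_j|a_{ji}|$, and these changes total at most $m(1+2\kappa)$. In the second sum of (3), the terms containing $i$ contribute at most $2\kappa$ for each $i$. For the other terms put $\omega_{jl}=\iota_l(Z_j;Z_{I\setminus j})$. Then

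$$|\nabla_i(a_{jl}a_{lj})|\le\omega_{lj}|\nabla_ia_{jl}|+\omega_{jl}|\nabla_ia_{lj}|.$$

Since $\nabla_ia_{jl}=a_{ji}-a_{ji}^l$, we have $\sum_i|\nabla_ia_{jl}|\le2\kappa$. Also $\sum_{j\ne l}\omega_{jl}\le m\kappa$. These terms total at most $4\kappa^2m$, which proves part 2.

For part 3, let $b_{ji}=\nabla_ig_j=a_{ji}-\nabla_iR^j$. Then $\mathbf E[b_{ji}\mid Z_{I\setminus j}]=0$, $\sum_i|b_{ji}|\le2\kappa$, and $\nabla_iS=g_i+\sum_{j\ne i}b_{ji}$. Using $g_i=g_i^j+b_{ij}$, the identities hold with

$$u_j=g_j+\sum_{i\ne j}b_{ji},\qquad v_j=\sum_{i\ne j}g_i^jb_{ji},\qquad V^\circ=\sum_ig_i^2+\sum_{i\ne j}b_{ij}b_{ji}.$$

Both families are centered, since $g_i^j$ does not involve $Z_j$. Because $|b_{ij}-a_{ij}|\le r_j$, replacing $b$ by $a$ in $V^\circ$ costs at most $3\kappa^2$. Replacing $g_i$ by $\ell_i-R$ costs at most $2\kappa$. Replacing $R$ by $\hat R$ then costs $m(\hat R-R)^2\le|S|+\kappa$. ∎

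A *weight* is a statistic $W=\chi(V/n)$, where $\chi:\mathbb R\to[0,1]$ is $(1/\tau)$-Lipschitz. We allow $W\equiv1$. Put $\theta_i=|\nabla_iV|/(\tau n)$ and $e_i=\min(\theta_i,\sqrt{\theta_i})$. Lemma 2 and $\sigma^2\ge\tau n$ give

$$\sum_i(\theta_i+e_i+e_i^2)\lesssim\kappa^2,\qquad|\nabla_iW|\le e_i,\qquad|\nabla_i(W/\sigma^s)|\lesssim n^{-s/2}\min(1,\theta_i)\quad(s=1,2).\tag{5}$$

Moreover, $|\sigma^i-\sigma|\max(\sigma,\sigma^i)\le|\nabla_iV|$, so $|\sigma^i/\sigma-1|\le e_i$. Therefore

$$|\nabla_iT-\nabla_iS/\sigma|=|T^i|\,|\sigma^i/\sigma-1|\le e_i|T^i|.\tag{6}$$

### C.2 Convex envelopes

For a convex function $q$, let $B_q(t,s)=q(s)-q(t)-q'(t)(s-t)$. This is the integral of $|s-u|q''(u)$ over the segment between $t$ and $s$.

An *envelope* is either of the two functions

$$\Gamma(t)=\cosh(Lt),\qquad\Gamma(t)=\int_0^L\cosh(\lambda t)e^{-\lambda^2/2}\,d\lambda.$$

Given an envelope, put $\Lambda(t)=L^2\Gamma(t)+t\Gamma'(t)$. Both terms are nonnegative.

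**Lemma 3.** Each envelope satisfies

$$|\Gamma'|\le L\Gamma,\qquad\Gamma\lesssim\Gamma''\le L^2\Gamma,\qquad|\Gamma'''|\le L\Gamma'',\qquad L|t|\Gamma(t)\lesssim\Lambda(t),$$

$$\Gamma(s)\le2\Gamma(t)+2B_\Gamma(t,s),\qquad B_\Gamma(t,s)\ge\tfrac12\Gamma''(t)(|s|-|t|)_+^2.$$

*Proof.* The upper bounds on the derivatives are immediate, and so is the rest of the first line for $\cosh(Lt)$. For the second envelope, the integral over $[1,2]$ is at least $e^{-2}$ times that over $[0,1]$. This gives $\Gamma''\gtrsim\Gamma$.

The bound $L|t|\Gamma\lesssim\Lambda$ is clear for $|t|\le L$. For $t>L$, the function $e^{\lambda t-\lambda^2/2}$ increases on $[0,L]$. Restricting the integral for $\Gamma'$ to $[L/2,L]$ then gives $\Gamma'(t)\gtrsim L\Gamma(t)$. The case $t<-L$ is symmetric.

For the second line, $\Gamma$ is a positive mixture of exponentials and $e^u\le2+2(e^u-1-u)$. This gives the first inequality. The last one holds because $\Gamma''$ is even and increases with $|t|$. ∎

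Write $B_i=B_\Gamma(T,T^i)$ and $d_i=(|T^i|-|T|)_+$. Young's inequality and Lemma 3 give $L\Gamma(T)e_id_i\le B_i/4+CL^2\Gamma(T)e_i^2$. Since $|T^i|\le|T|+d_i$, (5) yields

$$L\Gamma(T)\sum_ie_i|T^i|\le\tfrac14\sum_iB_i+C\kappa^2\Lambda(T).\tag{7}$$

**Lemma 4.** Suppose that $q''>0$ and $|q'''|\le\beta q''$, where $\beta\ge1$. For $0<\eta\le1/\beta$,

$$|q'(s)-q'(t)|\le15\eta\,q''(t)+4B_q(t,s)/\eta.\tag{8}$$

If also $\kappa\beta\le c\sqrt n$, then for every weight $W$,

$$\Big|\mathbf E\Big[\frac{Wq'(T)}\sigma\sum_i\nabla_iS\Big]\Big|\le\frac14\sum_i\mathbf E[W^iB_q(T,T^i)]+C\kappa^2\,\mathbf E[q''(T)+|q'(T)|].\tag{9}$$

*Proof.* The left side of (8) is the integral of $q''$ between $t$ and $s$. If $|s-t|\le2\eta$, it is at most $2e^2\eta q''(t)$. Otherwise, the part within distance $\eta$ of $s$ is at most $e$ times the adjacent part of length $\eta$. The part at distance at least $\eta$ from $s$ is at most $B_q(t,s)/\eta$. This proves (8).

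By Lemma 2, (4) and (5), the left side of (9) is at most

$$\frac{3\kappa}{\sqrt{\tau n}}\sum_i\mathbf E\big[W^i|q'(T)-q'(T^i)|\big]+\frac{C\kappa^3}{\sqrt n}\mathbf E|q'(T)|.$$

Apply (8) with $\eta=48\kappa/\sqrt{\tau n}$. ∎

### C.3 An approximate Stein identity

For a given envelope, define

$$G_m=\mathbf E_m\Gamma(T),\qquad\mathcal E_m=\mathbf E_m\Big[\sum_iB_i+\kappa^2\Lambda(T)\Big]\ge0.$$

**Lemma 5.** If $|\varphi|\le A\Gamma$, $|\varphi'|\le AL\Gamma$ and $|\varphi''|\le A\Gamma''$, then for every weight $W$,

$$\Big|\mathbf E_m\Big[W\Big(T\varphi(T)-\frac V{\sigma^2}\varphi'(T)\Big)\Big]\Big|\lesssim\frac{A\,\mathcal E_m}{\sqrt n}.$$

*Proof.* Take $A=1$, and call a term negligible if it is $O(\mathcal E_m/\sqrt n)$. By (4),

$$\mathbf E[WT\varphi(T)]=\sum_i\mathbf E\Big[g_i\frac W\sigma\nabla_i\varphi(T)\Big]+\sum_i\mathbf E\big[g_i\varphi(T^i)\nabla_i(W/\sigma)\big].$$

The second sum is negligible by (5) and $|\varphi(T^i)|\le2\Gamma(T)+2B_i$.

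In the first sum, $|\nabla_i\varphi(T)-\varphi'(T)\nabla_iT|\le B_i$, because $|\varphi''|\le\Gamma''$. By (6) and (7), replacing $\nabla_iT$ by $\nabla_iS/\sigma$ also has negligible cost. By Lemma 2, what remains is

$$\mathbf E\Big[\frac{W\var'(T)}{\sigma^2}\Big(V^\circ+\sum_jv_j\Big)\Big],\qquad\text{with }\var'=\varphi'.$$

Replacing $V^\circ$ by $V$ costs at most $\mathbf E[L\Gamma(T)(6\kappa^2/\sigma^2+|T|/\sigma)]$, which is negligible by Lemma 3.

For the $v_j$, apply (4) once more and note that $|\varphi'(T)-\varphi'(T^j)|\le|\Gamma'(T)-\Gamma'(T^j)|$. By (5) and (8), their contribution is at most a constant times

$$\frac\kappa n\,\mathbf E\Big[n\eta\,\Gamma''(T)+\frac1\eta\sum_jB_j+\kappa^2L\Gamma(T)\Big].$$

This is negligible for $\eta=\kappa/\sqrt n$. ∎

The next lemma bounds the error by a term that telescopes in the sample size.

**Lemma 6.** For $1\le m\le2n$,

$$\mathcal E_m\le4m(G_{m-1}-G_m)+C\kappa^2L^2G_m.$$

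*Proof.* Let $\Delta=m(G_{m-1}-G_m)$. By the definition of $B_i$,

$$\mathbf E\sum_iB_i=\Delta+\mathbf E\Big[\Gamma'(T)\sum_i\nabla_iT\Big].$$

By (6), (7), and (9) with $q=\Gamma$ and $W\equiv1$, the last term is at most $\frac12\mathbf E\sum_iB_i+C\kappa^2\mathbf E\Lambda(T)$. Hence $\mathcal E_m\le2\Delta+C\kappa^2\mathbf E\Lambda(T)$.

Apply Lemma 5 with $\varphi=\Gamma'$, $A=L$ and $W\equiv1$. Since $V/\sigma^2\le1$ and $0\le\Gamma''\le L^2\Gamma$, it gives

$$\mathbf E\Lambda(T)\le2L^2G_m+CL\,\mathcal E_m/\sqrt n.$$

Substitute this bound, and absorb the term in $\mathcal E_m$ using $C\kappa^2L/\sqrt n\le1/2$. ∎

### C.4 Completing the proof

Let $G^*(\lambda)=\max_{0\le m\le2n}\mathbf E_m\cosh(\lambda T)$. Fix $2\le\lambda\le c\sqrt n/\kappa^2$. Use the envelope $\cosh(\lambda t)$, with $L=\lambda$, and let $m$ attain the maximum.

If $m\ge1$, then $G_{m-1}\le G_m$, so Lemma 6 gives $\mathcal E_m\lesssim\kappa^2\lambda^2G^*(\lambda)$. Lemma 5 with $\varphi(t)=\sinh(\lambda t)$ and $W\equiv1$ then gives

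$$\mathbf E_m[T\sinh(\lambda T)]\le\big(\lambda+C\kappa^2\lambda^2/\sqrt n\big)G^*(\lambda).\tag{10}$$

If $m=0$, this inequality is trivial.

At $\lambda=2$, the right side is at most $3G^*(2)$. Since $\cosh(2t)-t\sinh(2t)/6$ is bounded above, $G^*(2)$ is at most an absolute constant.

The function $G^*$ is a maximum of finitely many smooth functions. It is locally Lipschitz, and for almost every $\lambda$ its derivative is the left side of (10). Integrating, and using monotonicity on $[0,2]$, we obtain an absolute constant $C_1$ such that

$$\mathbf E_m\cosh(\lambda T)\le C_1\exp\Big(\frac{\lambda^2}2+\frac{C\kappa^2\lambda^3}{\sqrt n}\Big)\qquad\text{for }m\le2n,\ 0\le\lambda\le\frac{c\sqrt n}{\kappa^2},\tag{11}$$

provided that $c\sqrt n/\kappa^2\ge2$.

At $m=n$, Lemma 2 shows that $T$ differs from $\sqrt n(\hat R-R)/\hat\sigma_\tau$ by at most $\kappa/\sqrt{\tau n}$. Markov's inequality with $\lambda=x$ proves the theorem for $x\ge2$. For $x<2$ it suffices to take $C_0\ge e^2$. ∎

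## D Proof of Theorem 2

Replacing $f$ by $1-f$ preserves $V$ and $\kappa$, so it suffices to treat the upper tail. Set

$$L=x+2,\qquad p=\bar\Phi(x)\asymp e^{-x^2/2}/L,\qquad\delta=\kappa^2L^3/\sqrt n.$$

Fix $\nu\ge4$. From now on, constants may also depend on $\nu$, and $\delta$ is small enough in terms of $\tau$ and $\nu$.

We use the second envelope. By (11), $G_m\lesssim L$ for all $m\le2n$. Let

$$w=\lceil L\sqrt n\,\delta^{-1/2}\rceil,\qquad J=\{n-w,\dots,n+w\}.$$

Then $\kappa^2L^2w/n\lesssim\delta^{1/2}$, and in particular $w\le n/2$. Dividing Lemma 6 by $m$ and summing over $J$ gives

$$\sum_{m\in J}\mathcal E_m\lesssim nL.\tag{12}$$

### D.1 Convex test functions

For $|y-x|\le1/L$, let $\beta=\nu L$ and

$$q(t)=q_y(t)=\nu^{-1}\log\big(1+e^{\beta(t-y)}\big),\qquad\bar q=\mathbf E\,q(\xi),\quad\xi\sim\mathsf N(0,1).$$

This is a smoothed version of $L(t-y)_+$. Direct calculation gives

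$$0<q'\le\min(L,\beta q),\qquad0<q''\le\beta q',\qquad|q'''|\le\beta q'',$$

$$0\le q(t)-L(t-y)_+\le\nu^{-1}e^{-\beta|t-y|}.$$

The normal density at $y+u$ is at most an absolute constant times $Lp\,e^{L|u|}$. Therefore, with absolute constants,

$$\bar q=L\int_y^\infty\bar\Phi(u)\,du+O(p/\nu^2),\qquad\bar q=O(p).\tag{13}$$

**Lemma 7.** We have $q\lesssim p\,\Gamma''/L$. The equation $t\varphi-\varphi'=q-\bar q$ has a nondecreasing solution that satisfies the conditions of Lemma 5 with $A\lesssim p$.

*Proof.* For $0\le s\le x$ and $t\ge s$, restrict the integrals defining $\Gamma$ and $\Gamma''$ to the unit interval ending at $\max(s,2)$. On that interval $\lambda\ge(s+2)/4$ and $|\lambda-s|\le2$. Hence

$$\Gamma(s)\gtrsim e^{s^2/2},\qquad\Gamma''(t)\gtrsim(s+2)^2e^{s^2/2}e^{(s+2)(t-s)/4}.\tag{14}$$

Let $\psi(t)=e^{\beta(t-x)}$ for $t\le x$, and $\psi(t)=1+L(t-x)$ for $t\ge x$. Then $|q^{(j)}|\lesssim L^j\psi$ for $j\le2$. We claim that $\psi\lesssim p\,\Gamma''/L$. For $t\ge x$ this is (14) with $s=x$. For $t<x$, use in addition $\Gamma''(t)\ge\Gamma''(x)e^{-L(x-t)}$. The first assertion follows.

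The standard solution of Stein's equation has the three representations

$$\varphi(t)=\int_0^\infty(q(t+s)-\bar q)\,e^{-ts-s^2/2}ds=\int_0^\infty(\bar q-q(t-s))\,e^{ts-s^2/2}ds=\int_0^1\mathbf E\,q'\big(rt+\sqrt{1-r^2}\,\xi\big)\,dr.$$

The third shows that $\varphi$ is nondecreasing.

For $t\ge x$, differentiate the first representation. Here $\bar q\lesssim1\le\psi(t)$, $\psi(t+s)\le\psi(t)(1+Ls)$, and $e^{-ts-s^2/2}\le e^{2-Ls}$. This gives $|\varphi^{(j)}(t)|\lesssim L^{j-1}\psi(t)$ for $j\le2$.

For $t\le x$, differentiate the second representation. Since $\beta-t\ge3L$,

$$|\varphi^{(j)}(t)|\lesssim L^{j-1}\psi(t)+p\,(1+t_+)^je^{t_+^2/2}.$$

The required bounds now follow from $\psi\lesssim p\,\Gamma''/L$, $\Gamma''\le L^2\Gamma$ and (14). ∎

Write $Q_m^W=\mathbf E_m[Wq(T)]$ and $Q_m=\mathbf E_mq(T)$. Let $W=\chi(V/n)$ with $\chi$ as in the theorem, so that $WV/\sigma^2=W$. Lemmas 5 and 7 give

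$$|Q_m^W-\bar q\,\mathbf E_mW|\lesssim p\,\mathcal E_m/\sqrt n.\tag{15}$$

For the constant weight, $\varphi'\ge0$ and $V/\sigma^2\le1$ give the one-sided bound $Q_m\le\bar q+Cp\,\mathcal E_m/\sqrt n$. By (12),

$$\sum_{m\in J}Q_m\lesssim wp.\tag{16}$$

### D.2 Removing the average over sample sizes

By (12), the error in (15) is small on average over $J$. To pass to $m=n$, we show that $Q_m^W$ is nearly nonincreasing in $m$.

**Lemma 8.** For $m\in J$ and $0<\gamma\le1$,

$$m(Q_m^W-Q_{m-1}^W)\le\gamma\,\frac pL\,\mathcal E_m+\frac{C\kappa^2L^2}\gamma(Q_m+p).$$

*Proof.* The left side equals

$$\sum_i\mathbf E\big[q(T)\nabla_iW+W^iq'(T)\nabla_iT-W^iB_q(T,T^i)\big].$$

The first terms total at most $C\kappa^2Q_m$. By (5) and (6),

$$|W^i\nabla_iT-W\nabla_iS/\sigma|\le e_i(3|T|+2d_i).$$

Make this replacement and apply (9). The Bregman terms in (9) are absorbed by the negative terms above, and the rest of (9) is $O(\kappa^2L^2Q_m)$. It remains to bound $\sum_i\mathbf E[e_iq'(T)(3|T|+2d_i)]$.

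First, $|t|q'(t)\lesssim L^2(q(t)+p)$, as we see in three cases.

- For $|t|\le2L$, use $q'\le\beta q$.
- For $t>2L$, use $tq'(t)\le2L(t-y)\le2q(t)$.
- For $t<-2L$, use $|t|q'(t)\le L|t|e^{-2L|t|}\le e^{-2L^2}\lesssim p$.

The terms containing $|T|$ therefore total $O(\kappa^2L^2(Q_m+p))$.

Second, Young's inequality gives

$$2e_iq'(T)d_i\le\frac{\gamma p}{2L}\Gamma''(T)d_i^2+\frac{2Le_i^2q'(T)^2}{\gamma p\,\Gamma''(T)}\le\frac{\gamma p}LB_i+\frac{CL^2}\gamma e_i^2q(T).$$

The last step uses Lemma 3, $q'\le\beta q$ and $q\lesssim p\,\Gamma''/L$. Summing over $i$ with (5) finishes the proof. ∎

Take $\gamma=\delta^{1/4}$. Divide Lemma 8 by $m$ and sum, using (12) and (16). This gives

$$Q_{m'}^W\le Q_m^W+C\delta^{1/4}p\qquad\text{for all }m\le m'\text{ in }J.$$

Up to $C\delta^{1/4}p$, the value $Q_n^W$ is thus at most the average of $Q_m^W$ over the left half of $J$, and at least its average over the right half.

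By (5), $|\mathbf E_mW-\mathbf E_nW|\lesssim\kappa^2w/n\lesssim\delta^{1/2}$ on $J$. By (12), (13) and (15), both averages equal $\bar q\,\mathbf E_nW+O(\delta^{1/2}p)$. Consequently,

$$|Q_n^W-\bar q\,\mathbf E_nW|\lesssim\delta^{1/4}p.\tag{17}$$

### D.3 From convex functions to tail probabilities

Fix $0<\zeta\le1/3$, and set $\nu=\zeta^{-2}$ and $h=\zeta/L$. Define

$$H_y(t)=\frac{q_y(t)-q_{y+h}(t)}\zeta=\frac1h\int_0^h\frac{du}{1+e^{-\beta(t-y-u)}}.$$

Since $\beta h=1/\zeta$,

$$H_{x+2h}(t)-2e^{-1/\zeta}H_x(t)\le1\{t>x+h\}\le1\{t>x-h\}\le(1+e^{-1/\zeta})H_{x-3h}(t).\tag{18}$$

For the first inequality, note that $t\le x+h$ implies

$$H_{x+2h}(t)\le e^{-1/\zeta}e^{\beta(t-x-h)}\le2e^{-1/\zeta}H_x(t).$$

Every $q_y$ used in (18) has $|y-x|\le3h\le1/L$, and $\bar\Phi(y)=p(1+O(\zeta))$ on that range. By (13), each of the three functions $H_y$ has Gaussian mean $p(1+O(\zeta))$, with an absolute constant.

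When $W>0$, the statistic $\sqrt n(\hat R-R)/\hat\sigma$ is within $\kappa/\sqrt{\tau n}$ of $T$. This is at most $h$ for small $\delta$. Evaluate (18) at $T$, multiply by $W$ and apply (17). The left side of the theorem is then at most

$$\big(C_2\,\zeta+C(\tau,\zeta)\,\delta^{1/4}\big)\,p,$$

where $C_2$ is absolute. Choose $\zeta$ small, and then $\delta$ small. ∎

### D.4 Proof of Corollary 1

Choose $A\ge1$, depending only on $\varepsilon$, such that $C_0e^{1-A^2x^2/2}\le\varepsilon\bar\Phi(x)$ for all $x\ge1$. Let $\tau'=\tau/(2A^2)$.

Apply Theorem 2 with parameters $\tau'$ and $\varepsilon/2$, and with $\chi(v)=\min(1,(v/\tau'-1)_+)$. The part of the event on which $\hat\sigma^2\ge2\tau'$ has probability at most $(2+\varepsilon)\bar\Phi(x)$.

On the remaining part, $\hat\sigma_\tau\ge A\hat\sigma_{\tau'}$. For small enough $c$, Theorem 1 with floor $\tau'$ and threshold $Ax$ bounds its probability by $\varepsilon\bar\Phi(x)$. ∎

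## E Proofs of Section 5

### E.1 Proof of Lemma 1

Only the first $k+1$ neighbors can have nonzero influence, so $\kappa=k+1$.

Inserting observation $j$ can move a prediction only toward $Y_j$. Hence $a_{ij},a_{ji}\in\{0,-1\}$ if $Y_i=Y_j$, and $a_{ij},a_{ji}\in\{0,1\}$ otherwise. In both cases $a_{ij}a_{ji}$ is the indicator that both predictions flip. The first sum in (3) equals $n\hat R(1-\hat R)$. ∎

### E.2 Proof of Theorem 3

A classifier and its complement both have risk at least $r$, so $r\le R\le1-r$. Let $\tau=r/8$.

On the event $F=\{\hat\sigma^2<2\tau\}$, formula (2) forces $|\hat R-R|>r/2$. Hence $\sqrt n|\hat R-R|>\sqrt{rn}\,\hat\sigma_\tau$ on $F$. Apply Theorem 1 at $x'=c'\sqrt n/\kappa^2$, with $c'$ small in terms of $r$. It gives $\Pr(F)\le C_0e^{-x'^2/4}$.

Since $\kappa\le2k$, we have $x'\ge c'(1+x)^3/(4c)$. Taking $c$ small makes $\Pr(F)\le\varepsilon\bar\Phi(x)/4$.

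Now apply Theorem 2 with tolerance $\varepsilon/2$ and $\chi(v)=\min(1,(v/\tau-1)_+)$. Removing $\chi$ changes each of its two terms by at most $\Pr(F)$. ∎

### E.3 Proof of Proposition 1

Work in $\mathbb R^{n^3+1}$. With probability $1/n$, let $X=0$. Otherwise let $X=(E,X')$, where $E$ is a uniformly chosen standard basis vector of $\mathbb R^{n^3}$ and $X'$ is independent and uniform on $[0,1/2]$. Labels are independent fair coins. Thus $R=1/2$, and $\hat R\to1/2$ in probability by Theorem 1. With probability tending to one, the sampled basis vectors are distinct.

Suppose first that the origin is sampled. Then every other observation has its nearest neighbor there. So $M$ is at most twice the number of observations at the origin, and $\hat\sigma^2\to1/4$.

Suppose next that the origin is not sampled, which has limiting probability $e^{-1}$. Then neighbors are determined by $X'$. Two consecutive interior points are mutual nearest neighbors exactly when their spacing is smaller than both adjacent spacings. Uniform spacings are proportional to i.i.d. exponentials, so there are $n/3+o_P(n)$ such pairs.

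Let $\{i,j\}$ be one of these pairs, with second neighbors $i'$ and $j'$. Both predictions flip exactly when $Y_j\ne Y_{i'}$ and $Y_i\ne Y_{j'}$. This has probability $1/4$, even if $i'=j'$. Given the covariates, each such event shares labels with boundedly many others. Therefore $M/n\to1/6$ and $\hat\sigma^2\to5/12$.

By Theorem 2, the studentized error converges jointly with $\hat\sigma^2$ to an independent standard normal variable. The claim follows. ∎

### E.4 Proof of Proposition 2

Give mass $2k/n$ to each of $\lceil\sqrt k\rceil$ points, and put the remaining mass on one further point. Labels are independent fair signs, so $R=1/2$.

With probability tending to one, every atom contains at least $k+2$ observations. Condition on the covariates and marks in this event. Call the first $k+2$ observations of an atom, in order of their marks, its core. Let $s_a$ be the sum of the first $k+1$ labels in atom $a$.

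If $s_a=0$, leave-one-out misclassifies all of these $k+1$ observations. Otherwise it misclassifies $(k+1-|s_a|)/2$ of them. Given the cores, the losses outside the cores are independent fair coins.

A pair counted by $M$ must lie among the first $k+1$ observations of one atom. There is no such pair if $|s_a|\ge4$. There is none if $s_a=0$ either, since its two labels would have to differ and yet both equal the $(k+2)$-th label.

Fix an integer $r>6$. Let $F_r$ be the event that exactly $r$ atoms have $s_a=0$ and no atom has $|s_a|=2$. With $\mu=\sqrt{2/\pi}$, Stirling's formula and independence across atoms give

$$\Pr(F_r)\to e^{-3\mu}\mu^r/r!.$$

On $F_r$ we have $M=0$, and so $\hat\sigma\le1/2$.

Given $F_r$, the mean of $\sum_a|s_a|$ is at most $(1+o(1))k$. This sum is therefore at most $4k$ with conditional probability at least $1/2$. Independently, with probability at least $1/2$, at least half of the observations outside the cores are misclassified. When both occur, $n(\hat R-R)\ge(r-5)k/2$ for large $n$. Hence

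$$\liminf_{n\to\infty}\Pr\big(\sqrt n(\hat R-R)>(r-6)\hat\sigma\big)\ge\frac{e^{-3\mu}\mu^r}{4\,r!}.$$

For large $r$, the right side exceeds $\bar\Phi(r-6)$. ∎
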